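# Wiener-Space Cubature at All Times: An Order Barrier and the Formulas That Break It

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cubature formula on Wiener space reproduces the expected iterated integrals of Brownian motion, up to some degree $m$, at the end of a time step. Training a neural SDE involves the solution at every time. The analysis of Snow and Krishnamurthy (2025) accordingly rests on the assertion that $k$ cubature steps approximate all marginal laws at once, with any order below $(m-1)/2$. We determine the true order for every formula. Let $r$ be the degree to which the formula is exact at all intermediate times. Optimized over meshes, the order is $\frac12\min\{m-1,r+1\}$, both uniformly in time and for Lipschitz running costs. Finite energy forces $r\le1$, so a piecewise linear formula of any degree has order at most one, even when the SDE is Brownian motion. We then prove that finite formulas with arbitrarily large $r$ exist in every dimension. Their paths are spirals $\sqrt t\,Y(\log t)$, of finite length and infinite energy. On an explicit mesh they attain arbitrarily high order uniformly in time.

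**Keywords:** neural stochastic differential equations, Wiener-space cubature, order barriers, self-similar paths, Wasserstein distance

## 1. Introduction

Cubature on Wiener space (Kusuoka, 2004; Lyons and Victoir, 2004) replaces the Brownian motion in a stochastic differential equation (SDE) by finitely many weighted paths on each time step. Its classical guarantee concerns one prescribed time. Under a bracket condition, a degree-$m$ formula on a mesh refined towards that time has error $O(k^{-\gamma/2})$ for Lipschitz test functions, for any $\gamma<m-1$.

Snow and Krishnamurthy (2025) propose to train neural SDEs with this method. The first part of the proof of their path approximation theorem asserts the same bound at all times:

$$\sup_{0\le t\le1}W_1\big(\operatorname{Law}X_t,\operatorname{Law}\hat X_t\big)\le Ck^{-\gamma/2},\qquad \gamma<m-1. \tag{1}$$

Here $\hat X$ is the cubature solution and $W_1$ is the Wasserstein distance. They pass from (1) to all $L^1$-Lipschitz path functionals. For $\gamma>1$ that conclusion is ruled out by quantization theory: a law with $n$ atoms is at distance at least $c(\log n)^{-1/2}$ from Wiener measure (Dereich et al., 2003; Creutzig et al., 2009). This obstruction says nothing about (1) itself, or about losses that integrate a cost along the path.

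We settle both questions. The answer has three parts.

1. *A barrier.* The error is limited by how well the formula matches Brownian motion inside a step. For paths of finite energy, no degree and no mesh give an order above one.
2. *Formulas that are exact at all times.* Finitely many paths of bounded variation, with fixed weights, can match the expected Brownian signature to any degree on every interval $[0,t]$.
3. *A matching upper bound.* One explicit family of meshes attains the barrier for every formula, up to an arbitrarily small loss in the exponent.

*Earlier work.* Recent constructions have raised the degree to 7 in arbitrary dimension (Ferrucci et al., 2024) and, numerically, to 19 for scalar noise (Koepernik et al., 2026). The closest precedent for part 2 is the family of dyadic formulas in the latter paper, which are exact on finitely many subintervals. They are piecewise linear, so the barrier applies to them. Bayer and Friz (2013) prove convergence on path space without a rate. Bally and Rey (2016) and Rey (2024) obtain high orders for irregular test functions at grid times. They require increments with an absolutely continuous component, which excludes finite formulas.

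*Borrowed ideas.* The existence proof uses the time change of Lamperti (1962) and a coboundary argument of the kind familiar in ergodic theory. The upper bound uses three known devices:

- coupling blocks of steps, as in Davie (2014) and Flint and Lyons (2015);
- deducing approximate invariance from slow entropy growth, as in Kaimanovich and Vershik (1983) and Erschler and Karlsson (2010);
- removing lattice effects by unequal step sizes, as Klartag and Sodin (2012) do for scalar sums.

### 1.1 Neural SDE

Let $B$ be a $d$-dimensional Brownian motion and put $B^0_t=t$. After absorbing time into the state, a neural SDE takes the Stratonovich form

$$dX_t=\sum_{i=0}^dV_i^\theta(X_t)\circ dB^i_t,\qquad X_0=x,\quad 0\le t\le1. \tag{2}$$

**A1.** The fields $V_i^\theta$ are smooth. They and each of their derivatives are bounded, uniformly in $\theta\in\Theta$.

*Discussion of the assumption.* A1 holds for tanh networks with bounded weights. It asks for more derivatives than Snow and Krishnamurthy state, but it includes no Hörmander condition. Our upper bounds are uniform in $x$, so they also cover an independent random initial value. We usually omit $\theta$.

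### 1.2 Loss Functionals

A *running cost* is a loss $\mathcal L(X)=\int_0^1f(t,X_t)\,dt$, where $f$ is Borel, $f(t,\cdot)$ is 1-Lipschitz and $f(t,0)=0$. Such losses are $L^1$-Lipschitz. We study

$$\mathcal E_{\rm run}=\sup_{\mathcal L}\big|\mathbb E\mathcal L(X)-\mathbb E\mathcal L(\hat X)\big|,\qquad \mathcal E_{\sup}=\sup_{t}W_1\big(\operatorname{Law}X_t,\operatorname{Law}\hat X_t\big).$$

Clearly $\mathcal E_{\rm run}\le\mathcal E_{\sup}$.

### 1.3 Main Results

**Meta-Theorem.** *Suppose a formula has degree $m\ge2$ at the end of a step and degree $r$ throughout the step. Over SDEs satisfying A1, the best order that meshes with $k$ steps can guarantee, for either error, is*

$$\kappa=\tfrac12\min\{m-1,\;r+1\}. \tag{3}$$

**Meta-Corollary.** *For $\gamma>2$, the bound (1) fails for every piecewise linear formula and every choice of meshes. Nevertheless, for each $m$ there are a finite formula and meshes for which (1) holds for all $\gamma<m-1$.*

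**Remarks.**

1. Orders are measured in the number $k$ of steps. We do not analyze recombination (Litterer and Lyons, 2012), and we claim no rate in the total number of paths.
2. The lower bounds are worst-case over the loss, as is (1). A particular smooth loss may converge faster.

*Organization.* Section 2 gives the lower bounds. Section 3 gives the formulas and the meshes that attain them. Section 4 contains two explicit formulas. Proofs are in the Appendix.

## 2. Limits of Uniform-in-Time Cubature

### 2.1 Cubature Formulation

For a word $w=i_1\cdots i_n$ in the letters $0,\dots,d$, let $S^w_{s,t}$ be the corresponding iterated integral over $[s,t]$. For $B$ it is taken in the Stratonovich sense. The *weight* $\|w\|$ is the length of $w$ plus its number of zeros.

**Definition 1 (Degree and Running Degree).** A *formula* consists of positive weights $\lambda_1,\dots,\lambda_q$ with sum one and continuous paths $\omega_1,\dots,\omega_q:[0,1]\to\mathbb R^d$ of bounded variation starting at zero. Put $\omega_a^0(t)=t$ and

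$$\Delta^w(u)=\sum_a\lambda_aS^w_{0,u}(\omega_a)-\mathbb ES^w_{0,u}(B).$$

The *degree* $m$ is the largest integer such that $\Delta^w(1)=0$ whenever $\|w\|\le m$. The *running degree* $r$ is the largest integer such that $\Delta^w\equiv0$ on $[0,1]$ whenever $\|w\|\le r$.

We have $0\le r\le m<\infty$, because a finitely supported law cannot have all the Gaussian moments. We always assume $m\ge2$, and we define $\kappa$ by (3).

Given a mesh $0=t_0<\dots<t_k=1$, put $s_i=t_i-t_{i-1}$. Draw independent indices $a_i$ with law $\lambda$, and define

$$\hat B_{t_{i-1}+us_i}=\hat B_{t_{i-1}}+\sqrt{s_i}\,\omega_{a_i}(u),\qquad 0\le u\le1.$$

The cubature solution $\hat X$ solves (2) with $\hat B$ in place of $B$. Thus $\mathbb E\mathcal L(\hat X)$ is the usual weighted sum over $q^k$ ODE solutions.

### 2.2 The Order Barrier

**Theorem 2 (Lower Bound).** *For every formula there are an SDE satisfying A1 and a constant $c>0$ such that $\mathcal E_{\rm run}\ge ck^{-\kappa}$ on every mesh with $k$ steps.*

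*Proof.* See Appendix 6.2.

The SDE in this theorem is degenerate. For the formulas used in practice, Brownian motion is already a hard instance. Define the *energy* $H=\sum_a\lambda_a\int_0^1|\dot\omega_a|^2\,du$, with $H=\infty$ if some path is not absolutely continuous.

**Theorem 3 (Energy Barrier).** *If $H<\infty$, then $r\le1$. Moreover, for $X=B$ and every mesh with $k$ steps,*

$$\mathcal E_{\rm run}\ge\frac ck,\qquad \mathcal E_{\sup}\ge\frac{2^{-32H-9}}k,$$

*where $c>0$ depends only on the formula.*

*Proof.* See Appendix 6.2.

The second bound does not involve the degree or the number of paths. Even if the formula changes with $k$, a uniform order above one requires its energy to grow at least like $\log k$.

*Remark (two elementary obstructions).* Let $X=B$. On a step of length $s$, the increment of $\hat X^1$ takes at most $q$ values. The distance to that set has cubature mean zero and Brownian mean $c\sqrt s$. This has two consequences.

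- Applied to the first step, it gives $\mathcal E_{\sup}\ge c\sqrt{s_1}$. On the mesh $t_i=1-(1-i/k)^\gamma$ of Snow and Krishnamurthy, (1) therefore fails for every $\gamma>1$.
- Applied to the longest step, it shows that no bound uniform over pairs of times can have order above $1/2$.

## 3. Cubature That Is Exact at All Times

### 3.1 Spiral Formulas

Running degree imposes a continuum of conditions on finitely many paths, so Tchakaloff's theorem does not apply directly. We use self-similarity to reduce them to finitely many.

Call $\omega(t)=\sqrt t\,Y(\log t)$ a *spiral* if $Y$ is an $\mathbb R^d$-valued trigonometric polynomial of some period. A spiral has bounded variation on $[0,1]$, since $|\dot\omega(t)|\le Ct^{-1/2}$. In the variable $\log t$, the ODE that it drives has smooth coefficients.

**Theorem 4 (Existence).** *For all $d\ge1$ and $M\ge2$ there is a formula consisting of finitely many spirals whose running degree is at least $M$.*

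*Proof.* See Appendix 6.3.

### 3.2 Mesh Construction and Error

The remark above shows that the mesh must be refined near time zero. It must also avoid equal steps, which can confine $\hat B$ at the mesh times to a lattice of spacing comparable to $k^{-1/2}$. The following mesh does both. It depends on neither the formula nor the SDE.

**Algorithm 1 (Mesh with at most $k$ steps, for large $k$).**

1. Set $\ell=\lceil(\log k)^2\rceil$ and $K=\lfloor k/(\ell^2(\ell+1))\rfloor$.
2. Cut $[0,1]$ at $2^{-1},\dots,2^{-\ell}$. Divide each of the $\ell+1$ intervals into $K$ equal *cells*.
3. Divide each cell into $\ell$ consecutive *runs* of $\ell$ equal steps. The steps of run $l$ have length proportional to $\sigma_l=\exp(2^{-l})$, for $1\le l\le\ell$.

**Theorem 5 (Matching Upper Bound).** *Fix a formula and $\varepsilon>0$, and assume A1. On the mesh of Algorithm 1,*

$$\mathcal E_{\sup}\le Ck^{-\kappa+\varepsilon},$$

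*with $C$ independent of $k$, $x$ and $\theta$.*

*Proof.* See Appendix 6.4.

Theorems 2 and 5 prove the Meta-Theorem. The formulas of Theorem 4 have $\kappa\ge(M-1)/2$, which gives the following.

**Corollary 6 (Arbitrary Order).** *Use a formula from Theorem 4 on the mesh of Algorithm 1. Under A1, the bound (1) holds for every $\gamma<M-1$. In particular, for a running cost, any minimizer over $\Theta$ of the cubature objective has true objective within $O(k^{-\gamma/2})$ of the infimum.*

## 4. Explicit Formulas

Snow and Krishnamurthy take $m=5$. The two formulas below attain the order two that this degree suggests. Both are verified in Appendix 6.5.

**Example 1 (Seven paths, $d=1$).** Let $\zeta=e^{\mathrm i\pi/3}$. Give weight $1/2$ to the zero path, and weight $1/12$ to each of

$$\omega_a(t)=2\operatorname{Re}(\zeta^at^\zeta)=2\sqrt t\,\cos\Big(\frac{\sqrt3}2\log t+\frac{\pi a}3\Big),\qquad a=1,\dots,6.$$

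This formula has $m=r=5$.

**Example 2 (Every dimension).** Let $\vartheta(u)=\sqrt2(1-u)+b\sin2\pi u$, where $b$ solves $\int_0^1\sqrt u\cos\vartheta(u)\,du=1/2$. Take any positive cubature rule of degree five for the standard Gaussian law on $\mathbb R^{2d}$. To each node $(\xi,\xi')$ assign, with the same weight, the path

$$\omega(u)=\sqrt u\,\big(\xi\cos\vartheta(u)+\xi'\sin\vartheta(u)\big).$$

This formula has $m\ge5$ and $r\ge3$.

## 5. Conclusions

The accuracy of a cubature formula at all times is governed by two integers, its degree and its running degree. Raising the degree of a piecewise linear formula cannot give a uniform order above one. Spiral formulas give every order.

Three questions remain open. Theorem 4 gives no bound on the number of spirals. We do not know whether $\varepsilon$ can be removed from Theorem 5. We also do not know whether a finite formula can match, to arbitrary degree, the joint moments of the signatures on $[0,u]$ and $[u,1]$ for every $u$.

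## 6. Appendix

### 6.1 Notation and Standard Facts

Fix $M\ge2$. Let $\mathbb T$ be the real algebra generated by noncommuting letters $e_0,\dots,e_d$, with words of weight above $M$ set to zero. We give it the Euclidean norm and write $z^w$ for the coordinates of $z$. The automorphism $D_s$ multiplies $z^w$ by $s^{\|w\|/2}$, and the operator $\mathsf N$ multiplies it by $\|w\|$.

Let $\mathfrak n\subset\mathbb T$ be the space of Lie polynomials with zero $e_0$-coordinate, and put $G_t=\exp(te_0+\mathfrak n)$. The union of the $G_t$ is a nilpotent group, with $G_sG_t=G_{s+t}$. The signature $S=(S^w)$ over an interval of length $t$ lies in $G_t$. Let $\nu_t$ be its law for Brownian motion.

We use the following facts. For the first two, see Lyons and Victoir (2004) and Friz and Victoir (2010).

- **(F1)** Signatures multiply under concatenation. By the shuffle identity, $S^vS^w$ is a sum of iterated integrals of weight $\|v\|+\|w\|$. Also $\mathbb ES_{0,t}(B)=\exp\big(t(e_0+\frac12\sum_{i\ge1}e_i^2)\big)$. Signatures of dyadic piecewise linear interpolations of $B$ converge to that of $B$ in probability, uniformly on bounded intervals.
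- **(F2)** The group operations, $\exp$ and $\log$ are polynomial. Left and right translations preserve the measures on the sets $G_t$ induced by Lebesgue measure on $\mathfrak n$.
- **(F3)** The law $\nu_1$ has a smooth density on $G_1$. Indeed, the left-invariant fields $e_0,\dots,e_d$ generate the Lie algebra, so the adjoint of $e_0+\frac12\sum_{i\ge1}e_i^2$ is hypoelliptic (Hörmander, 1967). It annihilates $\int_0^\infty\nu_t\,dt$ away from the identity, and scaling gives the claim.

### 6.2 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** For complex matrices $A_0,\dots,A_d$, write $A_w=A_{i_1}\cdots A_{i_n}$ and

$$F_j(u)=\sum_{\|w\|=j}\Delta^w(u)A_w.$$

Choose $u_*$ at which some defect of weight $r+1$ is nonzero. We claim that there are skew-Hermitian matrices with $F_{r+1}(u_*)\ne0$ and $F_{m+1}(1)\ne0$.

Both inequalities hold when $A_i$ is left multiplication by $e_i$ on $\mathbb T\otimes\mathbb C$, with $M=m+1$. So the product of two suitable matrix entries is a nonzero polynomial in $(A_i)$. The skew-Hermitian matrices are a real form of the complex matrices, so this polynomial cannot vanish on all skew-Hermitian tuples. This proves the claim.

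For $0<\epsilon\le1$ consider

$$dU=U\Big(\epsilon^2A_0\,dt+\epsilon\sum_{i\ge1}A_i\circ dB^i\Big),\qquad U_0=I.$$

Both $U$ and $\hat U$ are unitary. We may therefore cut off the vector fields outside a bounded set, so that A1 holds. We have $\mathbb EU_t=e^{t\mathsf G}$, where $\mathsf G=\epsilon^2(A_0+\frac12\sum_{i\ge1}A_i^2)$. Put $Z(t)=(\mathbb E\hat U_t)e^{-t\mathsf G}-I$.

For $t=t_{i-1}+us_i$, independence and the convergent series of iterated integrals give

$$Z(t)-Z(t_{i-1})=(\mathbb E\hat U_{t_{i-1}})\sum_{j\ge1}(\epsilon^2s_i)^{j/2}F_j(u)\;e^{-t\mathsf G}.$$

A complete step of length $s$ has mean $I+O(\epsilon^2s)$, so both outer factors are $I+O(\epsilon^2)$. Hence, uniformly over meshes,

$$Z(t)-Z(t_{i-1})=(\epsilon^2s_i)^{(r+1)/2}\big(F_{r+1}(u)+O(\epsilon)\big), \tag{4}$$

$$Z(t_i)-Z(t_{i-1})=(\epsilon^2s_i)^{(m+1)/2}\big(F_{m+1}(1)+O(\epsilon)\big). \tag{5}$$

The function $F_{r+1}$ is continuous, vanishes at $0$ and is not identically zero. It therefore has positive $L^1$-distance from the constant functions.

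Fix $\epsilon$ small, and let $J_i=\int_{t_{i-1}}^{t_i}|Z(t)|\,dt$. By (4),

$$J_i\ge cs_i^{(r+3)/2},\qquad J_i\ge s_i|Z(t_i)|-Cs_i^{(r+3)/2}.$$

Together these imply $J_i\ge c's_i|Z(t_i)|$. By (5), $|Z(t_i)|\ge c\sum_{j\le i}s_j^{(m+1)/2}$. Summing over $i$ gives

$$\int_0^1|Z|\,dt\ \ge\ c\sum_is_i^{(r+3)/2}+c\sum_j(1-t_{j-1})s_j^{(m+1)/2}.$$

By Jensen's inequality, the first sum is at least $k^{-(r+1)/2}$. The steps with $t_{j-1}\le1/2$ have total length at least $1/2$, so the second sum is at least $ck^{-(m-1)/2}$.

Finally, $|\mathbb E\hat U_t-\mathbb EU_t|\ge c|Z(t)|$. Take $f(t,\cdot)$ to be the real inner product with the unit vector in the direction of this difference, and zero where the difference vanishes. ∎

**Proof of Theorem 3.** By Cauchy–Schwarz,

$$\sum_a\lambda_a\omega_a^1(u)^2\le u\sum_a\lambda_a\int_0^u|\dot\omega_a|^2=o(u)\qquad(u\to0).$$

Thus $\Delta^{11}\not\equiv0$, and $r\le1$.

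In the preceding proof take $A_1=\mathrm i$ and the other $A_i$ equal to zero, so that $U=e^{\mathrm i\epsilon B^1}$. The least $j$ with $F_j\not\equiv0$ is 1 or 2, and (4) holds with $j$ in place of $r+1$. The first estimate on $J_i$ then gives $\int|Z|\ge ck^{-j/2}\ge c/k$. Since $U_t$ is a 1-Lipschitz function of $B_t$, we get $\mathcal E_{\rm run}\ge c/k$.

For the explicit bound write $\mathcal E=\mathcal E_{\sup}$. Choose a step of length $s\ge1/k$, starting at $t_*$, and put $\varphi(u)=\sum_a\lambda_ae^{\mathrm i\sqrt s\,\omega_a^1(u)}$. We have

$$\mathbb Ee^{\mathrm i\hat B^1_{t_*+us}}=\varphi(u)\,\mathbb Ee^{\mathrm i\hat B^1_{t_*}},\qquad \big|\mathbb Ee^{\mathrm i\hat B^1_t}-e^{-t/2}\big|\le\mathcal E.$$

Hence $|\varphi(u)-e^{-us/2}|\le4\mathcal E$. Define $y(u)\ge0$ by

$$y(u)^2=\sum_a\lambda_a\big|e^{\mathrm i\sqrt s\,\omega_a^1(u)}-1\big|^2=2-2\operatorname{Re}\varphi(u).$$

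Since $\frac34us\le2-2e^{-us/2}\le us$, we have $us/2\le y(u)^2\le2us$ whenever $us\ge32\mathcal E$. If $us/16\ge32\mathcal E$, it follows that

$$\frac{us}8\le\big(y(u)-y(u/16)\big)^2\le us\sum_a\lambda_a\int_{u/16}^u|\dot\omega_a|^2.$$

So each interval $[16^{-j-1},16^{-j}]$ with $16^{-j-1}s\ge32\mathcal E$ carries energy at least $1/8$. This condition must therefore fail at $j=\lfloor8H\rfloor$, which gives the bound. ∎

### 6.3 Proof of Theorem 4

For a path $\omega$ on $[0,\infty)$, put

$$z_v(\omega)=D_{e^{-v}}S_{0,e^v}(\omega)\in G_1.$$

Call $\omega$ *self-similar with period $P$* if $\omega(e^Pt)=e^{P/2}\omega(t)$. Then $z_v(\omega)$ is $P$-periodic in $v$, and we denote its mean by $\Psi(\omega)$. Put $\bar z=\mathbb ES_{0,1}(B)$.

**Part 1: reduction to a convex hull.** Let $\omega$ be a spiral whose polynomial $Y$ has period $P$ and degree $n$. Its spatial coordinates are combinations of the powers $t^{1/2+2\pi\mathrm ij/P}$ with $|j|\le n$. Integrating term by term shows that $z_v(\omega)$ is a trigonometric polynomial of degree at most $Mn$.

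Replacing $Y$ by $Y(\cdot+b)$ replaces $z_v$ by $z_{v+b}$. The average over $Mn+1$ equally spaced shifts is therefore equal to $\Psi(\omega)$ for every $v$.

Since $\mathbb ES_{0,t}(B)=D_t\bar z$, it suffices to prove that $\bar z$ lies in the convex hull $\mathcal C$ of $\{\Psi(\omega):\omega\text{ a spiral}\}$.

Suppose it does not. In finite dimensions, a point outside a convex set can be properly separated from it, whether or not the set is closed (Rockafellar, 1970, Theorem 11.3). All our tensors have constant coordinate one. So there is a linear functional $\phi$ with

$$\phi(\bar z)=0,\qquad\phi\ge0\text{ on }\mathcal C,\qquad\phi\not\equiv0\text{ on }\mathcal C. \tag{6}$$

**Part 2: closing a Brownian segment.** Put $Z_v=z_v(B)$ and $\Lambda_P=\int_0^P\phi(Z_v)\,dv$. We show that

$$\sup_{P\ge1}\mathbb E|\Lambda_P|<\infty. \tag{7}$$

Let $\gamma$ be piecewise linear on $[1,e^P]$. Extending its increments by scaling gives a self-similar path $\omega$ with period $P$.

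The function $Y(v)=e^{-v/2}\omega(e^v)$ is periodic and Lipschitz, so its Fejér means converge to it in $W^{1,1}$ over a period. The corresponding spirals converge to $\omega$ in variation on $[0,e^P]$. Hence $\phi(\Psi(\omega))\ge0$.

By self-similarity, $y=S_{0,1}(\omega)$ satisfies

$$y=(D_{e^{-P}}y)\,g,\qquad g=D_{e^{-P}}S_{1,e^P}(\gamma).$$

Solving in order of increasing weight involves division only by the numbers $1-e^{-P\|w\|/2}$ with $w\neq\emptyset$. Thus $y=\Pi_P(g)$ for a polynomial map $\Pi_P$ whose degree and coefficients are bounded uniformly in $P\ge1$. We have shown that

$$\int_0^P\phi\Big(D_{e^{-v}}\big(\Pi_P(g)\,S_{1,e^v}(\gamma)\big)\Big)\,dv\ge0.$$

By (F1) this remains true almost surely for $\gamma=B$. Call the resulting random variable $\tilde\Lambda_P$. Then

$$\tilde\Lambda_P-\Lambda_P=\int_0^P\phi\Big(D_{e^{-v}}\big(\Pi_P(g)-S_{0,1}(B)\big)\cdot D_{e^{-v}}S_{1,e^v}(B)\Big)\,dv.$$

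The first factor has zero constant coordinate, so its $L^2$ norm is $O(e^{-v/2})$. The second factor is bounded in $L^2$. Thus $\mathbb E|\tilde\Lambda_P-\Lambda_P|\le C$.

Since $\tilde\Lambda_P\ge0$, the negative part of $\Lambda_P$ has bounded mean. Since $\mathbb E\Lambda_P=P\phi(\bar z)=0$, (7) follows.

**Part 3: $\phi$ is a derivative along every spiral.** The law of $Z_v$ is $\nu_1$ for all $v$. With the Brownian motion $W_v=\int_1^{e^v}t^{-1/2}\,dB_t$, Itô's formula gives

$$dZ=\mathsf AZ\,dv+\sum_{i\ge1}Ze_i\,dW^i,\qquad \mathsf Az=z\Big(e_0+\tfrac12\sum_{i\ge1}e_i^2\Big)-\tfrac12\mathsf Nz.$$

The operator $\mathsf A$ is triangular with diagonal entries $-\|w\|/2$, and it annihilates $\bar z$. Its kernel is therefore spanned by $\bar z$. As $\phi(\bar z)=0$, we can write $\phi=\chi\circ\mathsf A$ with $\chi$ linear. Then

$$\Lambda_P=\chi(Z_P-Z_0)-\mathcal M_P,\qquad \mathcal M_P=\sum_{i\ge1}\int_0^P\chi(Z_ve_i)\,dW^i_v.$$

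By (7), $\mathbb E|\mathcal M_P|\le C$. By the Burkholder–Davis–Gundy inequality, $\mathbb E\mathcal M_P^4\le CP^2$. Hölder's inequality now gives

$$P\sum_{i\ge1}\mathbb E\chi(Z_0e_i)^2=\mathbb E\mathcal M_P^2\le(\mathbb E|\mathcal M_P|)^{2/3}(\mathbb E\mathcal M_P^4)^{1/3}\le CP^{2/3}.$$

Letting $P\to\infty$ shows that $\chi(Z_0e_i)=0$ almost surely, for each $i\ge1$. By (F3), the polynomial $z\mapsto\chi(ze_i)$ vanishes on all of $G_1$. Replacing $z$ by $z\exp(\epsilon e_i)$ and differentiating gives $\chi(ze_i^2)=0$ on $G_1$ as well.

Along a spiral,

$$\dot z_v=z_ve_0-\tfrac12\mathsf Nz_v+\sum_{i\ge1}e^{v/2}\dot\omega^i(e^v)\,z_ve_i.$$

The two identities just proved give $\frac d{dv}\chi(z_v)=\chi(\mathsf Az_v)=\phi(z_v)$. Integrating over a period shows that $\phi(\Psi(\omega))=0$ for every spiral. This contradicts (6). ∎

### 6.4 Proof of Theorem 5

We first show that on the mesh of Algorithm 1 the cubature signature, after a negligible perturbation, is close to the Brownian signature in total variation. We then transfer the resulting coupling to the SDE.

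A *stretch* is a sequence of consecutive cubature steps, the last of which may be stopped early. We write $\hat S$ for its signature. Constants may depend on the formula, on $M$ and on the bounds in A1. Define the Taylor map

$$\mathsf T(x,g)=x+\sum_{1\le\|w\|\le M}(V_w\,\mathrm{id})(x)\,g^w,\qquad V_w=V_{i_1}\cdots V_{i_n}.$$

**Lemma 7.** *Suppose the full lengths of the steps of a stretch sum to at most $\tau\le2$. Let $\hat X$ be the solution at its end, started at $x$. Then every moment of $\hat X-x$ and of $\hat S$ is bounded uniformly over such stretches, and*

$$\mathbb E|\hat X-x|^2\le C\tau,\qquad \mathbb E|\hat S^w|^2\le C\tau^{\|w\|},\qquad \mathbb E|\hat X-\mathsf T(x,\hat S)|^2\le C\tau^{M+1}.$$

*The same holds with Brownian motion in place of the cubature path.*

*Proof.* The Brownian case is the stochastic Taylor formula (Lyons and Victoir, 2004, Proposition 2.1).

In the cubature case, the pair $Z=(\hat X-x,\hat S)$ solves an ODE with fields $W_i=(V_i,Se_i)$. One step multiplies $1+|Z|$ by at most a constant. Let $\Phi$ be smooth, with all derivatives of polynomial growth. For a complete step of length $s$ from $z$ and any $n\ge1$, Taylor's formula gives

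$$\mathbb E\Phi(Z)-\Phi(z)=\sum_{2\le\|w\|\le n}c_ws^{\|w\|/2}W_w\Phi(z)+O\big(s^{(n+1)/2}(1+|z|)^C\big). \tag{8}$$

Terms of weight one are absent because complete increments are centered. For a stopped step the same expansion holds with those terms included.

Take $n=1$ and $\Phi=(1+|z|^2)^j$. Since $|W_w\Phi|\le C\Phi$, the remainder is $O(s\Phi(z))$. Iterating bounds all moments.

Say that $\Phi$ has *order $n$* if $W_w\Phi(Z_0)=0$ whenever $\|w\|<n$, including the empty word. We claim that then $|\mathbb E\Phi(Z)|\le C\tau^{n/2}$ throughout the stretch. For $n=0$ this is the moment bound.

For $n\ge1$, note that $W_w\Phi$ has order $n-\|w\|$. Sum (8) over the complete steps, using induction and $\sum_is_i^{j/2}\le\tau^{j/2}$ for $j\ge2$. The single stopped step adds at most $C\tau^{n/2}$. This proves the claim.

Orders add under multiplication. The coordinates of $X-x$, $S^w$ and $X-\mathsf T(x,S)$ have orders $1$, $\|w\|$ and $M+1$ respectively. Apply the claim to their squares. ∎

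**Lemma 8.** *Let a stretch have duration $t\le1$ and steps of full length at most $s\le1$. Let $F:\mathbb T\to\mathbb R$ be smooth, with $|\nabla^jF(z)|\le(1+|z|)^P$ for $0\le j\le m+1$. Then*

$$|\mathbb EF(\hat S)-\nu_t(F)|\le C_Ps^\kappa.$$

*Proof.* Replace the steps by Brownian ones, one at a time. Each replacement compares expectations of $F(ygy')$, where $g$ is the signature of the step. The factors $y,y'$ are independent of $g$ and have bounded moments.

Expand in $g-1$ to order $m$. For step $i$, the remainder has mean $O(s_i^{(m+1)/2})$. By the shuffle identity, a monomial of total weight $j$ has the same mean under both laws if $j\le m$ for a complete step, or if $j\le r$ for the stopped step. In every case its mean is $O(s_i^{j/2})$. The total error is at most $C\sum_is_i^{(m+1)/2}+Cs^{(r+1)/2}\le Cs^\kappa$. ∎

For measures on the sets $G_t$, let $\|\cdot\|$ be the total variation norm, so that probability measures have norm one. Write $pg$ for the right translate of $p$ by $g$. Let $\beta_\eta$ be the law of $e^{\eta Y}$, where $Y$ has a fixed smooth density supported in the unit ball of $\mathfrak n$. From now on $\eta=2^{-\ell/2}$, which tends to zero faster than any power of $k$.

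In the next lemma we use the time unit in which steps have lengths exactly $\sigma_l$. A cell then has duration $h\in[\ell^2,2\ell^2]$. Let $\mu$ be the law of its signature.

**Lemma 9 (Approximate Invariance).** *Let $k$ be large and $k^{1/4}\le n\le k$. There is $j<n$ such that $p=\beta_\eta*\mu^{*j}$ satisfies*

$$\|p\,D_{nh}e^Y-p\|\le\tfrac12\qquad\text{for all }Y\in\mathfrak n\text{ with }|Y|\le\ell^{-2M}.$$

*Proof.* **Step 1: entropy.** Let $p_i$ be $\beta_\eta$ convolved on the right with the first $i$ steps of a sequence of cells. Let $a_j$ be the differential entropy of $p_{j\ell^2}$. For a finitely supported law $\mu'$, (F2) and Pinsker's inequality give

$$\operatorname{Ent}(p_i*\mu')-\operatorname{Ent}(p_i)=\int\operatorname{KL}(p_ig\,\|\,p_i*\mu')\,\mu'(dg)\ge\tfrac12\int\|p_ig-p_i*\mu'\|^2\,\mu'(dg). \tag{9}$$

In particular, entropy never decreases. We have $a_0\ge-C\ell$. We also have $a_{2n}\le C\log k$, since the support lies in a ball of radius $k^C$. Hence $\sum_{j<n}(a_{j+b}-a_j)\le Cb\ell$ for each $b\le n$.

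Divide by $b$ and sum over the powers of two $b\le n$. This yields a single $j<n$ such that, for all those $b$,

$$a_{j+b}-a_j\le Cb\delta^2,\qquad \delta=\ell n^{-1/2}.$$

Fix this $j$ and put $p=p_{j\ell^2}$. By (9),

$$\int\|pg-p*\mu^{*b}\|\,\mu^{*b}(dg)\le C\delta\sqrt b. \tag{10}$$

Since the weights $\lambda_a$ are fixed and positive, (9) also gives

$$\|p_{i-1}g-p_i\|\le C\delta \tag{11}$$

for each step $i$ of cell $j+1$ and each possible value $g$ of its signature.

For $y\in G_0$ define

$$\psi(y)=\|py-p\|,\qquad \bar\psi(\rho)=\sup\{\psi(e^Y):Y\in\mathfrak n,\ |Y|\le\rho\}.$$

Then $\psi(y^{-1})=\psi(y)$ and $\psi(yy')\le\psi(y)+\psi(y')$.

**Step 2: a consequence of weak convergence.** By (F3), choose $y_0\in G_1$ and $\rho_*>0$ such that the density of $\nu_1$ is positive on $\mathcal K=\{e^Yy_0:|Y|\le\rho_*\}$. Lemma 8 and the compactness of $\mathcal K$ imply the following.

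> $(*)$ For every $\vartheta>0$ there is $c>0$ with this property. If a stretch, rescaled to duration one, has sufficiently short steps, then its signature lies in any given $\vartheta$-ball centered in $\mathcal K$ with probability at least $c$.

**Step 3: small translations.** We show that

$$\bar\psi(\ell^{A})\to0\quad\text{as }k\to\infty,\text{ for every fixed }A. \tag{12}$$

Let $g_a=S_{0,1}(\omega_a)$. Let $\Gamma$ be the group they generate, and put $\Gamma_0=\Gamma\cap G_0$. By Schreier's lemma, $\Gamma_0$ is generated by the elements

$$g_1^{\,i}g_ag_1^{-i-1},\qquad i\in\mathbb Z,\ 1\le a\le q.$$

Subgroups of finitely generated nilpotent groups are finitely generated, so finitely many of these elements suffice. Conjugation by $g_1$ is an automorphism of $\Gamma_0$ that shifts $i$. Thus $\Gamma_0$ is generated by the elements with $i\ge0$, and also by those with $i<0$.

For $1\le l<\ell$, define $\psi_l$ and $\bar\psi_l$ like $\psi$ and $\bar\psi$, using the law at the end of run $l$ of cell $j+1$ in place of $p$. Applying (11) forwards along run $l+1$, or backwards along run $l$, gives

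$$\psi_l\big(D_\sigma(g_1^{\,i}g_ag_1^{-i-1})\big)\le C(|i|+1)\delta.$$

Here $\sigma=\sigma_{l+1}$ if $0\le i<\ell$, and $\sigma=\sigma_l$ if $-\ell\le i<0$. Consequently, for each fixed $u\in\Gamma_0$ and large $k$,

$$\psi_l(D_{\sigma_l}u)+\psi_l(D_{\sigma_{l+1}}u)\le C_u\delta. \tag{13}$$

For $u\in G_0$ put

$$\Xi(u)=\frac d{d\epsilon}\Big|_{\epsilon=0}\log\big(u^{-1}D_{e^\epsilon}u\big)\in\mathfrak n.$$

The map $\Xi$ commutes with dilations. Its differential at the identity is the invertible map $\mathsf N/2$. So there are points $e^{Y}$, with $|Y|\le\rho_*$, whose images form a basis of $\mathfrak n$.

Apply $(*)$ to a large fixed number $n'$ of equal steps. It approximates these points by elements $D_{1/n'}(gg'^{-1})$, where $g,g'$ are products of $n'$ of the $g_a$. Hence there are $u_1,\dots,u_{\dim\mathfrak n}\in\Gamma_0$, independent of $k$, such that the $\Xi(u_\alpha)$ form a basis.

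Let $\epsilon_l=\log(\sigma_l/\sigma_{l+1})=2^{-l-1}$. By (13), the elements

$$v_\alpha=(D_{\sigma_{l+1}}u_\alpha)^{-1}D_{\sigma_l}u_\alpha=\exp\big(\epsilon_lD_{\sigma_{l+1}}\Xi(u_\alpha)+O(\epsilon_l^2)\big)$$

satisfy $\psi_l(v_\alpha)\le C\delta$.

Suppose $R\ge1$, $R^2\epsilon_l\le1$ and $|Y|\le R\epsilon_l$. Round the coordinates of $Y/\epsilon_l$ in the basis $D_{\sigma_{l+1}}\Xi(u_\alpha)$ to integers $n_\alpha=O(R)$. The Baker–Campbell–Hausdorff error is $O(R^2\epsilon_l^2)=O(\epsilon_l)$. Thus $e^Y=e^{Y'}\prod_\alpha v_\alpha^{n_\alpha}$ with $|Y'|\le C_0\epsilon_l$, where $C_0\ge1$ does not depend on $R$, $l$ or $k$. Therefore

$$\bar\psi_l(R\epsilon_l)\le\bar\psi_l(C_0\epsilon_l)+CR\delta. \tag{14}$$

Let $g$ be any possible signature of the first $l$ runs of the cell. By (11),

$$|\psi_l(y)-\psi(gyg^{-1})|\le C\ell^2\delta.$$

Conjugation by $g^{\pm1}$ has norm at most $\Lambda=\ell^C$ on $\mathfrak n$. Take $R=2C_0\Lambda^2$ and $\rho_l=C_0\Lambda\epsilon_l$. Then (14) gives

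$$\bar\psi(\rho_{l-1})\le\bar\psi(\rho_l)+\ell^C\delta\qquad(l_0\le l<\ell),$$

where $l_0=O(\log\ell)$ is the least index with $R^2\epsilon_{l_0}\le1$.

At the finest scale we use the smoothness of $\beta_\eta$. The measure $p$ is a mixture of translates $\beta_\eta g$ with $|g|\le k^C$, and $\|\beta_\eta e^Y-\beta_\eta\|\le C|Y|/\eta$. So $\bar\psi(\rho_{\ell-1})\le k^C\rho_{\ell-1}/\eta\le\delta$ for large $k$.

Summing over $l$ gives $\bar\psi(\rho_{l_0})\le\ell^C\delta$, and $\rho_{l_0}\ge\ell^{-C}$. By subadditivity, $\bar\psi(\ell^A)\le\ell^{A+C}\delta$. This proves (12), because $\delta\le\ell k^{-1/8}$.

**Step 4: large translations.** Put $\Omega_b=\sup_{|Y|\le\rho_*}\psi(D_{bh}e^Y)$. By (12), $\Omega_{1/2}\to0$.

Fix $\vartheta$ so small that the following holds whenever $|Y|\le\rho_*$. If $y,y'\in G_1$ are within $\vartheta$ of $e^Yy_0$ and $y_0$ respectively, then

$$e^Yy'y^{-1}=D_{1/2}e^{Y'}\quad\text{for some }|Y'|\le\rho_*.$$

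Let $1\le b\le n$ be a power of two. A stretch of $b$ cells has relative step lengths at most $2/\ell^2$, so $(*)$ applies to it. By (10), we can choose $y,y'$ as above such that both $p\,D_{bh}y$ and $p\,D_{bh}y'$ are within $C\delta\sqrt b$ of $p*\mu^{*b}$. Thus $\psi(D_{bh}(yy'^{-1}))\le C\delta\sqrt b$. Since $e^Y=(e^Yy'y^{-1})(yy'^{-1})$, we obtain

$$\Omega_b\le\Omega_{b/2}+C\delta\sqrt b.$$

Take $b\in[n\ell^{-3}/2,\,n\ell^{-3}]$. Summing gives $\Omega_b\le\Omega_{1/2}+C\ell^{-1/2}\le1/2$ for large $k$. Finally, if $|Y|\le\ell^{-2M}$, then $|D_{n/b}Y|\le(2\ell^3)^{M/2}\ell^{-2M}\le\rho_*$. ∎

Let $\sqrt k\le L\le k$. A *block* is a stretch of the mesh that begins with $L$ cells of a common length $h'$, has duration $\tau\le6Lh'$, and has all steps of full length at most $2h'$.

**Lemma 10 (Block Coupling).** *For large $k$ and every block, there is a random element $\tilde S\in G_\tau$, on an extension of the probability space, such that*

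$$\|\tilde S-\hat S\|_{L^2}\le C\ell\eta,\qquad \|\operatorname{Law}\tilde S-\nu_\tau\|\le\ell^CL^{-\kappa}.$$

*Proof.* Since $D_\tau$ is a contraction and preserves total variation, we may rescale to $\tau=1$. Apply Lemma 9 with $n=\lfloor L/(2\ell)\rfloor$, and rescale its measure $p$ to the present time unit. In this unit $n$ cells have duration at least $1/(24\ell)$. So, with $\varrho=\ell^{-3M}$,

$$\|pe^Y-p\|\le\tfrac12\qquad(|Y|\le\varrho). \tag{15}$$

Split the block into a head and a tail. The head consists of $\ell$ groups of $j$ cells, and has duration $t'\le1/2$. Let $\hat\nu$ be the law of the tail's signature.

Define $\tilde S$ by inserting an independent factor, with the rescaled law $\beta_\eta$, before each group. Its law is $p^{*\ell}*\hat\nu$. Each inserted factor is within $C\eta$ of the identity. Telescoping, with Lemma 7 and $\ell\eta\to0$, shows that all partial products have bounded moments. It also shows that the insertions change them by $O(\ell\eta)$ in each fixed moment norm. This proves the first assertion.

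Let $\pi=\nu_{(1-t')/\ell}$. By (F3), scaling and the continuity of translation in $L^1$, the measure $\pi$ also satisfies (15). We have

$$p^{*\ell}*\hat\nu-\nu_1=p^{*\ell}*\xi_1+\xi_0*\pi^{*\ell},\qquad \xi_1=\hat\nu-\nu_{1-t'},\quad\xi_0=p^{*\ell}-\nu_{t'}. \tag{16}$$

By Lemma 8 and the preceding estimate, $|\xi_i(F)|\le CL^{-\kappa}$ for the functions $F$ of that lemma.

Write $\beta=\beta_\varrho$. Let $\gamma$ be one of the laws $p^{*i}$ or $\pi^{*i}$ with $i\le\ell$. We claim that

$$\|\beta*\gamma*\xi_1\|+\|\xi_0*\gamma*\beta\|\le C\varrho^{-m-1}L^{-\kappa}. \tag{17}$$

Indeed, for measurable $|f|\le1$, (F2) gives $(\beta*\gamma*\xi_1)(f)=\xi_1(F)$, where

$$F(z)=\iint f(v)\,\beta(vz^{-1}y^{-1})\,dv\,\gamma(dy).$$

Derivatives in $z$ fall on the density $\beta$, and the group operations are polynomial. Derivatives of order at most $m+1$ are therefore bounded by $C\varrho^{-m-1}(1+|z|)^C$.

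We extend $F$ to $\mathbb T$, with bounds of the same form, by composing with a polynomial retraction onto $G_{1-t'}$. Such a retraction sets the constant coordinate to one, takes the logarithm, projects onto $(1-t')e_0+\mathfrak n$ and exponentiates. This bounds the first term in (17). The second is bounded in the same way.

By (15), the signed measures $\alpha=p-p*\beta$ and $\alpha'=\pi-\pi*\beta$ have norm at most $1/2$. Substitute the identities

$$p^{*\ell}=\alpha^{*\ell}+\sum_{i=0}^{\ell-1}\alpha^{*i}*p*\beta*p^{*(\ell-1-i)},\qquad \pi^{*\ell}=\alpha'^{*\ell}+\sum_{i=0}^{\ell-1}\pi^{*(\ell-i)}*\beta*\alpha'^{*i}$$

into the right side of (16). By (17), its norm is at most $2^{2-\ell}+C\varrho^{-m-1}L^{-\kappa}\le\ell^CL^{-\kappa}$. ∎

**Proof of Theorem 5.** We may assume $k$ is large. If $t\le2^{-\ell}$, Lemma 7 bounds the Wasserstein distance at time $t$ by $C2^{-\ell/2}$. So let $t>2^{-\ell}$.

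Fix $0<\epsilon<1/2$. Put $L=\lceil k^{1-\epsilon}\rceil$, and choose $M$ with $\epsilon(M-1)/4\ge\kappa$.

In each of the $\ell+1$ intervals of Algorithm 1, collect the cells into groups of between $L$ and $2L$. Keep the groups contained in $[0,t]$, and attach the rest of $[0,t]$ to the last one. Cell lengths at most double from one group to the next, so all the resulting pieces are blocks. There are at most $k^\epsilon$ of them. Their durations satisfy $\tau_i\le6L/K\le k^{-\epsilon/2}$.

On each block independently, couple $\tilde S_i$ maximally with the Brownian signature $S_i$. By Lemma 10, $\tilde S_i=S_i$ for all $i$ outside an event $\mathcal B$ with

$$\mathbb P(\mathcal B)\le k^\epsilon\ell^CL^{-\kappa}.$$

Starting from $x$, define $y_i=\mathsf T(y_{i-1},S_i)$ and $\tilde y_i=\mathsf T(\tilde y_{i-1},\tilde S_i)$. These sequences agree outside $\mathcal B$.

In every block except possibly the last, the coordinates of $\hat S_i$ of weight one are centered. Lemma 7 therefore gives

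$$\|\mathsf T(y,\hat S_i)-\mathsf T(y',\hat S_i)\|_{L^2}\le(1+C\tau_i)|y-y'|.$$

In the last block this holds with a constant in place of $1+C\tau_i$. Also $|\mathsf T(y,g)-\mathsf T(y,g')|\le C|g-g'|$.

Let $E_i$ be the $L^2$ distance between $\tilde y_i$ and the value of $\hat X$ at the end of block $i$. By independence and Lemmas 7 and 10,

$$E_i\le(1+C\tau_i)E_{i-1}+C\tau_i^{(M+1)/2}+C\ell\eta,$$

with the same modification in the last block. The final error is thus at most $Ck^{-\epsilon(M-1)/4}+Ck\ell\eta\le Ck^{-\kappa}$. The same argument compares $y_i$ with $X$. Hence

$$\mathbb E\big[|X_t-\hat X_t|\mathbf 1_{\mathcal B^c}\big]\le Ck^{-\kappa}.$$

On $\mathcal B$, Hölder's inequality and the moment bounds give

$$\mathbb E\big[|X_t-\hat X_t|\mathbf 1_{\mathcal B}\big]\le C\,\mathbb P(\mathcal B)^{1-\epsilon}.$$

All constants are independent of $t$, $x$ and $\theta$. Taking $\epsilon$ small in terms of $\varepsilon$ and $\kappa$ completes the proof. ∎

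### 6.5 Verification of the Examples

In both examples, a word of weight at most five has mean zero if some nonzero letter occurs in it an odd number of times. The same is true for Brownian motion. Words made of zeros match trivially. By (F1), the remaining Brownian means at time $t$ are as follows, for distinct $i,j\ge1$.

| Word | $ii$ | $iiii$, $iijj$ | $ii0$, $0ii$ | $i0i$, $ijij$, $ijji$ |
|---|---|---|---|---|
| Mean | $t/2$ | $t^2/8$ | $t^2/4$ | $0$ |

For any path we have

$$S^{ii0}=\tfrac12\int_0^t\omega^i(s)^2\,ds,\qquad S^{i0i}=\int_0^t\omega^i(s)\big(\omega^i(t)-\omega^i(s)\big)\,ds,\qquad tS^{ii}=S^{0ii}+S^{i0i}+S^{ii0}.$$

The words involving only one nonzero letter therefore match at time $t$ provided that

$$\mathbb E\omega^i(s)^2=s\ \ (s\le t),\qquad\mathbb E\omega^i(t)^4=3t^2,\qquad\int_0^t\mathbb E[\omega^i(s)\omega^i(t)]\,ds=\frac{t^2}2. \tag{18}$$

**Example 1.** Averaging over the sixth roots of unity gives $\mathbb E[\omega(s)\omega(t)]=\operatorname{Re}(s^\zeta t^{\bar\zeta})$ and $\mathbb E\omega(t)^4=3t^2$. Since $\zeta+\bar\zeta=1$ and $\operatorname{Re}\frac1{1+\zeta}=\frac12$, (18) holds for every $t$. As $\mathbb E\omega(1)^6=10\ne15$, we get $m=r=5$.

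**Example 2.** At $b=0$, the integral defining $b$ is at least

$$\int_0^1\sqrt u\,\big(1-(1-u)^2\big)\,du=\frac{18}{35}>\frac12.$$

It tends to zero as $b\to\infty$, by the Riemann–Lebesgue lemma. So a solution $b$ exists.

The relevant signature coordinates are polynomials of degree at most five in $(\xi,\xi')$, so we may treat these variables as Gaussian. Let $c(u)=\sqrt u\,(\cos\vartheta(u),\sin\vartheta(u))$. The coordinates of $\omega$ are then independent, with covariance $\langle c(s),c(t)\rangle$.

Since $|c(u)|^2=u$, we have $r\ge3$. Since $\vartheta(1)=0$, the choice of $b$ gives (18) at $t=1$. Integration by parts gives

$$\mathbb ES^{iijj}=\int_0^1\frac u2\,\langle c(1)-c(u),dc(u)\rangle=\frac12\Big(\frac12-\frac14\Big)=\frac18.$$

The signed area of $c$ is $a=\frac12\int u\,d\vartheta=-\frac12\int\vartheta\,du=-1/(2\sqrt2)$. Hence $\mathbb E(S^{ij})^2=\frac14+2a^2=\frac12$. The shuffle identity $(S^{ij})^2=2S^{ijij}+4S^{iijj}$ now gives $\mathbb ES^{ijij}=0$. Finally,

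$$\tfrac14=\mathbb E[S^{ii}S^{jj}]=2\,\mathbb E\big[S^{iijj}+S^{ijij}+S^{ijji}\big]$$

gives $\mathbb ES^{ijji}=0$. Thus $m\ge5$. ∎
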